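# Failure of q-Superlinear Convergence for SQP Methods with Positive Definite Secant Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential quadratic programming (SQP) is often implemented with a positive definite secant approximation to the Hessian of the Lagrangian, such as Powell's damped BFGS update. We show that when this Hessian is indefinite the full-step method need not converge q-superlinearly, even under the standard regularity and second order conditions. The examples have two variables and one constraint. The first is an open set of problems, containing one with quadratic data, on which every continuous positive definite secant update obeying a linear growth bound fails to be q-superlinear from suitable initial data. The second is a $C^\infty$ problem on which Powell's method, from almost every start near the solution, converges but is not $N$-step q-linear for any $N$. On these runs the matrices are unbounded and the convergence is not tangential, although standard merit functions eventually accept every full step.

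## 1. Introduction

This paper concerns the rate of convergence of quasi-Newton methods for the nonlinear program

$$\min_x\ f(x)\qquad\text{subject to:}\quad g(x)\le 0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^m$ are smooth. Given $x^k$ and a symmetric positive definite matrix $B^k$, the full-step SQP method computes the solution $s^k$ and multiplier $\lambda^{k+1}$ of

$$\min_s\ \nabla f(x^k)^{\mathsf T}s+\tfrac12 s^{\mathsf T}B^ks\qquad\text{subject to:}\quad g(x^k)+\nabla g(x^k)^{\mathsf T}s\le0. \tag{1.2}$$

With $L(x,\lambda)=f(x)+\lambda^{\mathsf T}g(x)$, it then sets

$$x^{k+1}=x^k+s^k,\qquad y^k=\nabla_xL(x^{k+1},\lambda^{k+1})-\nabla_xL(x^k,\lambda^{k+1}),$$

and updates the matrix. The best known update is that of Powell [Pow78a]:

$$B^+=B-\frac{Bss^{\mathsf T}B}{s^{\mathsf T}Bs}+\frac{\eta\eta^{\mathsf T}}{s^{\mathsf T}\eta},\qquad \eta=\theta y+(1-\theta)Bs. \tag{1.3}$$

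Here $\theta=1$ if $s^{\mathsf T}y\ge\zeta s^{\mathsf T}Bs$, in which case (1.3) is the BFGS formula. Otherwise $\theta=(1-\zeta)s^{\mathsf T}Bs/(s^{\mathsf T}Bs-s^{\mathsf T}y)$. The constant $\zeta\in(0,1)$ is usually $0.2$ or $0.1$. For $s\ne0$ the update is continuous, preserves positive definiteness, and satisfies

$$B^+s=\eta,\qquad s^{\mathsf T}B^+s=\max\{s^{\mathsf T}y,\ \zeta s^{\mathsf T}Bs\},\qquad \frac{\det B^+}{\det B}=\frac{s^{\mathsf T}B^+s}{s^{\mathsf T}Bs}. \tag{1.4}$$

As in [BogTK93], a local solution $x^*$ with multiplier $\lambda^*$ is called *strong* if the active constraint gradients are independent and both strict complementarity and second order sufficiency hold. The matrix $W=\nabla^2_{xx}L(x^*,\lambda^*)$ is then positive definite on the tangent space of the active constraints, but it may be indefinite.

When $W$ is positive definite, local q-superlinear convergence of the standard updates is classical [Han76], [BogTW82]. For indefinite $W$, Powell [Pow78b] obtained an r-superlinear rate for (1.3), assuming among other things that the iterates converge. He also gave a condition on the matrices that yields two-step q-superlinear convergence. Boggs and Tolle [BogT89] deduced a q-superlinear rate from *tangential convergence*, which means that the angle between $s^k$ and the tangent space tends to zero. Boggs, Tolle and Kearsley [BogTK93] built a merit function to preserve this rate and implemented it with (1.3). Their analysis takes uniform positive definiteness, tangential convergence and q-superlinear convergence as hypotheses. To our knowledge it has remained undecided whether (1.3) actually delivers a q-superlinear rate at every strong solution; see [BogT95] for a survey.

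We answer this question negatively in two ways.

* Theorem 2.1 shows that the obstruction does not depend on the update formula. It covers every continuous positive definite update that obeys a linear growth bound and imposes $B^+s=y$ when $s^{\mathsf T}y$ is safely positive. It also covers (1.3) with $\zeta\le1/4$. On an open set of planar problems, with a suitable $B^0$, each of these methods has runs that start arbitrarily near a strong solution and converge to it, but not q-superlinearly.
* Theorem 3.1 shows that for (1.3) the failure can be typical and can defeat every multistep rate. For any $\zeta$ and any compact set of initial matrices there is a planar $C^\infty$ problem with the following property. From almost all initial data near the solution the iterates converge, and the ratio of successive errors tends to one along half of the iterations, including arbitrarily long consecutive strings.

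The first result rests on a simple inequality. If $B$ is positive definite and $Bs=Ws$, then for a tangent vector $e$,

$$e^{\mathsf T}Be\ \ge\ (e^{\mathsf T}Ws)^2/s^{\mathsf T}Ws .$$

If $W$ is indefinite on the plane spanned by $e$ and $s$, the right side exceeds $e^{\mathsf T}We$. An oblique step therefore forces an overestimate of the tangential curvature. The main work is to make such steps recur forever.

The closest earlier counterexamples are those of Byrd [Byr85] and Yuan [Yua85]. They concern projected Hessian methods and retain two-step superlinear convergence. Wu, Wang and Hu [WuWH26] recently disproved primal q-superlinear convergence for stabilized SQP with exact Hessians. Ill-conditioning caused by (1.3) was observed by Powell [Pow84]. Building a smooth function around prescribed iterates, as we do in §3, is an established technique; see [LiuLW26] for a recent use with unconstrained BFGS.

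General secant updates are treated in §2 and Powell's update in §3. In §4 we discuss merit functions and the scope of the results.

## 2. A Counterexample for Positive Definite Secant Updates

Until Corollary 3.2 we take $n=2$ and $m=1$. We write $x=(u,v)$ and $x^k=(u_k,v_k)$, and $e_1,e_2$ are the coordinate vectors. A step is *regular* if $\nabla g(x)\neq0$ and the solution of

$$Bs+\nabla f(x)+\lambda\nabla g(x)=0,\qquad g(x)+\nabla g(x)^{\mathsf T}s=0 \tag{2.1}$$

has $\lambda>0$. In that case $(s,\lambda)$ solves (1.2) and depends continuously on the data.

Call a pair $(s,y)$ *safe* if $s\ne0$, $s^{\mathsf T}y\ge\frac13|s|^2$ and $|y|\le2|s|$. We require the following of an update only as long as $(s^0,y^0),\dots,(s^k,y^k)$ are all safe.

**A1:** $B^{k+1}$ is symmetric and positive definite.

**A2:** $B^{k+1}s^k=y^k$.

**A3:** $B^{k+1}$ depends continuously on these pairs, and $|B^{k+1}|\le K(1+|B^k|)$ for a constant $K\ge1$.

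The BFGS and DFP updates, their convex combinations, and limited memory BFGS all qualify.

Our example is

$$g(x)=v+(u-\tfrac32v)(u-2v),\qquad f(x)=\tfrac12(u^2-v^2)-g(x), \tag{2.2}$$

which has the strong solution $x^*=0$, $\lambda^*=1$. By the implicit function theorem, every problem close to (2.2) in the $C^3$ norm on the unit disc has a strong solution nearby. Move this solution to the origin, and take a tangent vector and a $W$-conjugate vector as a basis. Rescaling these two vectors and the functions $f$ and $g$, we obtain

$$x^*=0,\qquad \nabla g(0)=e_2,\qquad W=\operatorname{diag}(1,-1),\qquad G_{11}=2, \tag{2.3}$$

where $G=\nabla^2g(0)$. This transformation is close to the identity. It preserves the SQP iteration, formula (1.3), and **A1**–**A3** with a new $K$, except that safety still refers to the original variables.

Let $\kappa>0$ be a small absolute constant. We take the neighborhood of (2.2) so small that the transformation is within $\kappa$ of the identity, $G$ is within $\kappa$ of its value for (2.2), and

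$$|\nabla^2_{xx}L(x,\lambda^*)-W|\le\kappa|x|$$

near the origin. Put $q(x)=\frac12x^{\mathsf T}Gx$ and $J=[1.48,\,1.52]$. The function $p\mapsto q(p,1)$ has a simple zero $\bar p=\frac32+O(\kappa)$, and it has nonzero values of opposite signs at the ends of $J$.

Write $E=B-W$. A pair $(x,B)$, with $B$ symmetric positive definite, is a *state of size $\epsilon>0$ and slope $\vartheta$* if, for some $p\in J$,

$$x=\epsilon(1,\vartheta),\qquad |\vartheta|\le\epsilon^{1/8},\qquad |E(p,1)^{\mathsf T}|\le\epsilon^{1/8},\qquad |B|\le|\log\epsilon|^a . \tag{2.4}$$

The exponent $a$ is defined by $2^a=(2K)^3$.

In this section the constants in $O(\cdot)$ are absolute. The symbol $\tilde O(\cdot)$ allows a constant and a power of $|\log\epsilon|$ that depend on $K$. We write $o(1)$ for $\tilde O(\epsilon^{1/8})$, and $o(t)$ for $t\cdot o(1)$. Thus $\tilde O(1)\,o(1)=o(1)$.

We need some formulas for a single step. Let $\sigma=\lambda-\lambda^*$ and $R=\max\{|x|,|x^+|\}$. Taylor expansion in (2.1) and in the definition of $y$ gives

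$$Wx^++Es+\sigma\nabla g(x)=O(\kappa|x|^2), \tag{2.5}$$

$$v^+=q(x)-x^{\mathsf T}Gx^++O(R|x|^2), \tag{2.6}$$

$$y-Ws=\sigma Gs+O(\kappa R|s|)+O(|\sigma|R|s|). \tag{2.7}$$

Suppose that $|x|\le2\epsilon$, $|B|=\tilde O(1)$ and $B_{11}\ge\frac12$. Write $s=s_1w+\nu e_2$, where $w=(1,O(|x|))$ is orthogonal to $\nabla g(x)$. The second equation of (2.1) gives $\nu=-v+O(|x|^2)$. Multiplying the first by $w^{\mathsf T}$ gives $B_{11}s_1=-u+B_{12}v+\tilde O(|x|^2)$. Hence

$$B_{11}u^+=(Ex)_1+\tilde O(|x|^2),\qquad v^+=\tilde O(|x|^2),\qquad \sigma=\tilde O(|x|). \tag{2.8}$$

For small $\epsilon$ the step is therefore regular, and $y=Ws+\tilde O(|x|\,|s|)$.

Suppose in addition that $s\ne0$ is parallel to $(1,o(1))$, or to $(p+o(1),1)$ with $p\in J$. Since $(p^2-1)/(p^2+1)>0.37$ on $J$, we get $s^{\mathsf T}y\ge0.36|s|^2$ and $|y|\le1.1|s|$. The pair is then safe in the original variables. Every step below is of one of these two kinds, so **A1**–**A3** apply to it.

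In the next two propositions the iterates are numbered from the given state, all earlier pairs are assumed safe, and $\epsilon$ is sufficiently small.

**Proposition 1.** *Let $(x^0,B^0)$ be a state of size $\epsilon$ and slope $\vartheta$, and put $t=u_1$. Then $0.42\epsilon\le t\le(1+o(1))\epsilon$, and*

$$v_1=O(t^2),\qquad u_2=o(t),\qquad v_2=(1+o(1))t^2,$$

$$|E^2_{11}|\le t/50,\qquad t/5\le E^2_{12}=\tilde O(t). \tag{2.9}$$

*The ratio $p'=u_2/v_2$ is negative if $\vartheta=0$, and it exceeds $2$ if $|\vartheta|\ge\epsilon^{3/8}$.*

**Proof:** Put $h=B^0_{11}$ and $\Gamma_k=E^k_{22}=B^k_{22}+1$. By **A1** and **A3**, $1\le\Gamma_k=\tilde O(1)$ for the matrices that occur here.

Since $B^0(p,1)^{\mathsf T}=(p,-1)^{\mathsf T}+o(1)$, the Cauchy–Schwarz inequality and the first row of this equation give

$$h\ge\frac{p^2}{p^2-1}+o(1)>1.7,\qquad B^0_{12}=-p(h-1)+o(1).$$

By (2.8), $t=(1-1/h+o(1))\epsilon$. Thus $\tau=\epsilon/t$ lies between $1+o(1)$ and $p^2+o(1)$. Since $p^2\le2.3104$, the bounds on $t$ follow, and

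$$\chi:=2-(\tau-1)^2\in[\tfrac14,2].$$

By (2.6),

$$v_1=\epsilon^2-2\epsilon t+o(t^2)=(1-\chi+o(1))t^2 .$$

The first step is therefore $s^0=-(\epsilon/h)(1+o(1))\,(1,\phi_0)$, where

$$\phi_0=(1+o(1))h\vartheta+\tilde O(\epsilon)=o(1). \tag{2.10}$$

The second row of (2.5) gives $\sigma_0=-B^0_{12}s^0_1+o(\epsilon)=-pt+o(t)$. From **A2** and (2.7),

$$E^1(1,\phi_0)^{\mathsf T}=-pt\,Ge_1+O(\kappa t)+o(t).$$

Reading the second row and then the first, and using $G_{11}=2$, we find

$$E^1_{12}=-\Gamma_1\phi_0+O(t),\qquad E^1_{11}=\Gamma_1\phi_0^2-2pt+O(\kappa t)+o(t).$$

Both entries are $o(1)$.

For the second step, (2.8) now gives $|x^2|=o(t)$, and (2.6) gives $v_2=(1+o(1))t^2$. Hence

$$s^1=-t(1+o(1))\,(1,\phi_1),\qquad \phi_1=-(\chi+o(1))t .$$

The second row of (2.5) yields $\sigma_1=o(t)$. The first row then yields

$$u_2=(1+o(1))\,tE^1_{11}+O(\kappa t^2)+o(t^2).$$

Consequently

$$p'=(1+o(1))\,\Gamma_1\phi_0^2/t-2p+O(\kappa)+o(1).$$

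If $\vartheta=0$, the first term is $\tilde O(\epsilon)$ by (2.10), so $p'<0$. If $|\vartheta|\ge\epsilon^{3/8}$, it is at least $\frac12\epsilon^{-1/4}$, so $p'>2$.

Finally, **A2** and (2.7) give $E^2(1,\phi_1)^{\mathsf T}=O(\kappa t)+o(t)$. Therefore

$$E^2_{12}=(\Gamma_2\chi+O(\kappa)+o(1))t,\qquad E^2_{11}=(O(\kappa)+o(1))t .$$

Since $\Gamma_2\chi\ge\frac14$, (2.9) follows for small $\kappa$. □

**Proposition 2.** *In Proposition 1, suppose that $p'\in J$. Then $(x^3,B^3)$ is a state of size $\epsilon'\le\epsilon^2$. If $p'$ is an endpoint of $J$, its slope $\vartheta'$ has the sign of $q(p',1)$, and $|\vartheta'|\ge(\epsilon')^{3/8}$.*

**Proof:** We have $x^2=v_2(p',1)$. By (2.8), (2.9) and (2.6),

$$t^3/7\le\epsilon':=u_3=\tilde O(t^3),\qquad v_3=(q(p',1)+o(1))\,t^4 .$$

Thus $\epsilon'\le\epsilon^2$ and $\vartheta'=v_3/u_3=O(t)$. Also $s^2=-v_2\big((p',1)+\tilde O(t)\big)$, so **A2** gives $E^3(p',1)^{\mathsf T}=\tilde O(t)$. For small $t$, both this vector and $\vartheta'$ are smaller in magnitude than $(\epsilon')^{1/8}$. By **A3**,

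$$|B^3|\le(2K)^3|\log\epsilon|^a\le|\log\epsilon'|^a .$$

This proves (2.4). At an endpoint of $J$ we have $q(p',1)\neq0$, so $t/|\vartheta'|=\tilde O(1)$. Since $(\epsilon')^{3/8}=\tilde O(t^{9/8})$, the last assertion follows. □

**Theorem 2.1.** *Every problem in a sufficiently small $C^3$ neighborhood of (2.2) has a strong solution $x^*$ and a positive definite matrix $B^0$ with the following property. For every update satisfying* **A1**–**A3**, *and for Powell's update with $\zeta\le\frac14$, there are starting points arbitrarily close to $x^*$ from which the iterates converge to $x^*$ without reaching it, and*

$$\limsup_{k\to\infty}\frac{|x^{k+1}-x^*|}{|x^k-x^*|}\ \ge\ \frac25 .$$

*The matrix $B^0-W$ vanishes on the tangent space. For (2.2) itself, $B^0=I$.*

**Proof:** In the variables (2.3) take $B^0=I$, so that $E^0=\operatorname{diag}(0,2)$. For small $\rho>0$ consider the segment of starting points

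$$S_0=\{\rho(p,1):\ |p-\bar p|\le\rho^{1/2}\}.$$

Here (2.8) holds with $O$ in place of $\tilde O$, so $x^1=O(\rho^2)$. The second row of (2.5) gives $\sigma=2\rho+O(\rho^2)$. Since $\partial_uq(\bar p,1)=-\frac12+O(\kappa)$, the first row and (2.6) give

$$u_1=(1+O(\kappa)+O(\rho^{1/2}))\rho^2,\qquad v_1=q(p,1)\rho^2+O(\rho^3).$$

The first pair is safe, $|B^1|\le2K$, and $E^1(p,1)^{\mathsf T}=O(K\rho)$. So $(x^1,B^1)$ is a state for every point of $S_0$, with size $\epsilon$ of order $\rho^2$. At the two ends of $S_0$ its slopes have opposite signs and are of exact order $\epsilon^{1/4}$.

Say that a closed segment $S_j\subset S_0$ is *good* if

* for all its points, the first $3j+1$ steps are regular with safe pairs, and $(x^{3j+1},B^{3j+1})$ is a state;
* one of these states has $\vartheta=0$, and another has $|\vartheta|\ge\epsilon^{3/8}$.

We have shown that $S_0$ is good. If $S_j$ is good, then $p'$ is continuous on it, and by Proposition 1 it takes values on both sides of $J$. Some closed subsegment $S_{j+1}$ is therefore mapped by $p'$ exactly onto $J$. Proposition 2 and the intermediate value theorem show that $S_{j+1}$ is good.

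Take $x^0\in\bigcap_jS_j$. The sizes of the successive states satisfy $\epsilon_{j+1}\le\epsilon_j^2$, and the intervening iterates are nonzero and $O(\epsilon_j)$. Thus $x^k\to0$. By Proposition 1, $|x^{3j+2}|\ge0.41|x^{3j+1}|$ for large $j$. This gives the stated bound in the original variables.

For Powell's update, take the run just constructed for BFGS. It suffices to show that $\omega=s^{\mathsf T}y/s^{\mathsf T}Bs$ always exceeds $\frac14$, for then no damping occurs. The errors suppressed by $\approx$ below tend to zero uniformly with $\rho$.

Before each oblique step, that is, at $k=3j$, we have $B\approx\operatorname{diag}(1,b)$ with $b=\det B$. Assume $b\le1$, as is true for $k=0$. For this step,

$$\omega\approx(p^2-1)/(p^2+b)\in[0.37,\,0.57].$$

By the BFGS formula, the new entry $h=B^+_{11}$ satisfies

$$h\le B_{11}+y_1^2/s^{\mathsf T}y\approx1+p^2/(p^2-1)<2.9,$$

and we know that $h>1.7$. The next two values of $\omega$ are approximately $1/h$ and $1$. All three values exceed $\frac14$, and their product is less than one. By (1.4), $b\le1$ again at $k=3j+3$, which completes the induction. □

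## 3. An Almost Everywhere Counterexample for Powell's Update

From now on the update is (1.3), with any fixed $\zeta\in(0,1)$. We begin with quadratic programs on which the method terminates. We then move the solution infinitely often, on scales so small that a typical run detects each move only after reaching the previous solution.

A *model* with center $z=(z_1,z_2)$ and parameters $\beta,\mu\in[\frac12,2]$ and $c\in\Re$ is the problem

$$f(x)=c+\tfrac12(u-z_1)^2+\beta(u-z_1)(v-z_2)-\mu(v-z_2),\qquad g(x)=v-z_2 .$$

It has the strong solution $z$, with multiplier $\mu$ and Hessian

$$W_\beta=\begin{pmatrix}1&\beta\\ \beta&0\end{pmatrix}.$$

On the line $v=z_2$, with $h=B_{11}$, equations (2.1) and (1.4) give

$$s=-(x-z)/h,\qquad h^+=\max\{1,\zeta h\}. \tag{3.1}$$

**Proposition 3.** *Let $\mathcal B$ be a compact set of positive definite matrices. There are $\rho,C>0$ such that, on any model, a run with $B^0\in\mathcal B$ and $|x^0-z|\le\rho$ reaches $z$ in finitely many regular steps, and $|x^k-z|\le C|x^0-z|$ throughout.*

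**Proof:** First define the steps by (2.1), regardless of the sign of $\lambda$. If $x^0\ne z$, then $s^0\ne0$ and $x^1$ lies on the line $v=z_2$. Since $y=W_\beta s$, each updated matrix is a continuous function of $(B,s/|s|,\beta)$. Hence $B^1$ lies in a fixed compact set of positive definite matrices.

By (3.1), unless $z$ is reached earlier, $h$ equals one after a bounded number of steps, and the next step reaches $z$. All the matrices therefore lie in a fixed compact set, and all the steps are bounded by a constant times $|x^0-z|$. The same bound holds for $|\lambda-\mu|$, so the steps are regular if $\rho$ is small. □

Fix $\mathcal B$ and the corresponding $\rho$, and let $\mathcal K=\{|x|\le\rho\}\times\mathcal B$ be the set of initial data. Call a $C^\infty$ problem $P=(f,g)$ *terminal at $z$* if it agrees near $z$ with a model centered at $z$, and every run from $\mathcal K$ reaches $z$ by finitely many regular nonzero steps.

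Let $D(z,r)$ denote the open disc. Fix a $C^\infty$ function $\varphi$ that equals one on $D(0,1)$ and has support in $D(0,2)$.

**Proposition 4.** *Let $P$ be terminal at $z$ and equal to the model $Q$ on $D(z,2r)$. If the center $z'$ and the parameters of a model $Q'$ are close enough to those of $Q$, then*

$$P'=P+\varphi\big((x-z)/r\big)\,(Q'-Q) \tag{3.2}$$

*is terminal at $z'$. Moreover, a run of $P'$ from $\mathcal K$ that visits $z$ remains afterwards in $D(z,r)$, where $P'=Q'$.*

**Proof:** Take a point of $\mathcal K$ whose run on $P$ first reaches $z$ at index $k$. Perturb the initial data slightly and take $Q'$ near $Q$. By continuity, the first $k$ steps on $P'$ are still regular and nonzero, and $x^i\ne z$ for $i<k$. Also $B^k$ stays in a compact set of positive definite matrices, while $x^k$ and $z'$ are as close to $z$ as we wish.

By Proposition 3, the run on $Q'$ from $(x^k,B^k)$ stays in $D(z,r)$ and reaches $z'$ by regular steps. It is therefore also the run on $P'$. Finitely many of these neighborhoods of initial data cover $\mathcal K$. □

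Let $\mathsf m$ be a finite Borel measure on $\mathcal K$. We construct problems $P_j$, terminal at points $z^j$, with local models $Q_j$ having parameters $\beta_j,\mu_j$. The moves from $P_j$ to $P_{j+1}$ are horizontal (H) or vertical (V), in the order

$$\mathrm{H,\ V,\ H,\ V,V,\ H,\ V,V,V,\ H,\ \dots}$$

**Construction**

1. Let $P_0=Q_0$ be the model with $z^0=0$, $\beta_0=\mu_0=1$ and $c=0$.

2. Given $P_j$, choose $r_j>0$ so that $2r_j<\Delta_{j-1}$ (or $r_0<\rho$, if $j=0$) and $\mathsf m(F_j)\le2^{-j}$. Here $F_j$ is the set of initial data whose run on $P_j$ has an iterate with $0<|x^k-z^j|\le2r_j$.

3. For $\Delta_j>0$ define $Q_{j+1}$ as follows.
   * For a horizontal move, $z^{j+1}=z^j+\Delta_je_1$, $\ \beta_{j+1}=\beta_j$ and $\mu_{j+1}=\mu_j-\beta_j\Delta_j$.
   * For a vertical move, $z^{j+1}=z^j+\Delta_je_2$ and $\mu_{j+1}=\mu_j$. If the preceding move was horizontal, $\beta_{j+1}=\beta_j$. Otherwise
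   $$\beta_{j+1}=\frac{\beta_j}{1+(1-\zeta)\Delta_j/\Delta_{j-1}}. \tag{3.3}$$

   Choose the additive constant so that the objective value at $z^j$ is unchanged.

4. Define $P_{j+1}$ by (3.2) with $r=r_j$. Take $\Delta_j\le(1-\zeta)r_j/2$ so small that Proposition 4 applies and
$$\|P_{j+1}-P_j\|_{C^j}\le2^{-j},\qquad |\beta_{j+1}-\beta_j|+|\mu_{j+1}-\mu_j|\le2^{-j-3}.$$

Step 2 is possible because every run on $P_j$ is finite, so the Borel sets in question decrease to the empty set as the radius tends to zero. Step 4 is possible because $Q_{j+1}\to Q_j$ as $\Delta_j\to0$ with $r_j$ fixed. Note that $\beta_j,\mu_j\in[\frac34,1]$.

The $P_j$ converge with all derivatives to a $C^\infty$ problem $P$. The closure of $D(z^{j+1},2r_{j+1})$ lies in $D(z^j,r_j)$ and does not contain $z^j$. Hence $P=P_j$ outside $D(z^j,2r_j)$, and the centers converge to a point $x^*$ with

$$|x^*-z^j|\le r_j. \tag{3.4}$$

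Passing to the limit in the derivatives at $z^j$, we see that $P$ agrees to second order at $x^*$ with a model centered there. So $x^*$ is a strong solution, and its Hessian is $W_{\beta^*}$ with $\beta^*=\lim\beta_j$.

By step 3, move $j$ changes the gradient of the objective at $z^j$ from $(0,-\mu_j)$ to $(-\gamma_j,-\mu_j)$, where

$$\gamma_j=\Delta_j\ \text{ for H},\qquad \gamma_j=\beta_{j+1}\Delta_j\ \text{ for V}.$$

By the Borel–Cantelli lemma, $\mathsf m$-almost every point of $\mathcal K$ belongs to only finitely many $F_j$. Fix such initial data, and let $j$ be large. The runs on $P$, $P_j$ and $P_{j+1}$ then have the same iterates up to and including $z^j$.

We call the part of the run on $P$ from $z^j$ to $z^{j+1}$ *phase $j$*. By Proposition 4 it stays in $D(z^j,r_j)$. It is computed exactly as on the model $Q_{j+1}$, except that its last update uses

$$y=W_{\beta_{j+1}}s-\gamma_{j+1}e_1 . \tag{3.5}$$

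The multiplier does not enter $y$, because $\nabla g=e_2$ at all these iterates.

**Proposition 5.** *For such a run and all large $N$, each phase in the string of $N$ vertical moves consists of one step along $e_2$. At the end of the string, $\zeta^{N}B_{11}$ and $\zeta^{-N}B_{22}$ lie between positive constants independent of $N$.*

**Proof:** Consider first a horizontal phase $j$. By (3.1) its last step has $h=1$, and this step has length greater than $2r_{j+1}$. Hence $\gamma_{j+1}/|s|\le(1-\zeta)/4$, so the update with (3.5) is undamped. It gives

$$\tfrac34\le B_{11}\le\tfrac54,\qquad B_{12}=\beta_{j+1}=\beta_{j+2}. \tag{3.6}$$

Next suppose that a vertical phase $j$ starts with $B_{12}=\beta_{j+1}$. At $z^j$, system (2.1) gives

$$s_2=\Delta_j,\qquad B_{11}s_1+B_{12}\Delta_j=\gamma_j .$$

Thus $s=\Delta_je_2$, and the phase ends after one step. By (3.5), $y=(\beta_{j+1}\Delta_j-\gamma_{j+1})e_1$. So $s^{\mathsf T}y=0$, and $\theta=1-\zeta$ *whatever the other entries of $B$ may be*. This is what allows one problem to steer almost all runs at once. From $B^+s=\eta$,

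$$B^+_{22}=\zeta B_{22},\qquad B^+_{12}=\beta_{j+1}-(1-\zeta)\gamma_{j+1}/\Delta_j .$$

Since $\gamma_{j+1}\le\Delta_j/4$, we have $B^+_{12}\in[\frac12,1]$. If the next move is vertical, (3.3) says precisely that $B^+_{12}=\beta_{j+2}$. Together with (3.6), this proves the first assertion by induction.

By (1.4), a step along $e_i$ leaves $\det B/B_{ii}$ unchanged. Let $a_N$ be the value of $B_{22}$ at the start of the string of length $N$. At its end,

$$\det B/B_{11}\le B_{22}=\zeta^Na_N .$$

The left side is preserved through the following horizontal phase. Using $B_{22}=\det B/B_{11}+B_{12}^2/B_{11}$ and (3.6), we obtain

$$\tfrac9{20}\le a_{N+1}\le\zeta^Na_N+\tfrac43 .$$

Thus $a_N$ is bounded above and away from zero, which proves the assertion about $B_{22}$.

At the end of the string we also have $B_{11}=\det B/B_{22}+B_{12}^2/B_{22}$. The first term is constant along the string, so it lies in $(0,\frac54]$ by (3.6). The second lies between $\zeta^{-N}/(4a_N)$ and $\zeta^{-N}/a_N$. This proves the assertion about $B_{11}$. □

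**Theorem 3.1.** *Let $\zeta\in(0,1)$ and let $\mathcal B$ be a compact set of symmetric positive definite $2\times2$ matrices. There is $\rho>0$ with the following property. For every finite Borel measure $\mathsf m$ on $\{|x|\le\rho\}\times\mathcal B$ there is a $C^\infty$ problem (1.1), with $n=2$, $m=1$ and a strong solution $x^*\in D(0,\rho)$, such that for $\mathsf m$-almost every $(x^0,B^0)$ Powell's method converges to $x^*$ without reaching it, and:*

*(i) The ratio $|x^{k+1}-x^*|/|x^k-x^*|$ tends to one along a set of indices of density $\frac12$. Moreover, for every $N\ge1$,*

$$\limsup_{k\to\infty}\frac{|x^{k+N}-x^*|}{|x^k-x^*|}\ \ge\ 1 .$$

*(ii) The step $s^k$ is parallel to $\nabla g(x^*)$ on a set of indices of density $\frac12$.*

*(iii) The matrices $B^k$ are unbounded, even on the tangent space, and their inverses are unbounded.*

*(iv) For all large $k$, $x^k$ is feasible and $f(x^{k+1})\le f(x^k)+\frac12\nabla f(x^k)^{\mathsf T}s^k<f(x^k)$.*

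**Proof:** Take the problem and the runs described above. Phase $j$ lies in $D(z^j,r_j)$, so the iterates converge to $x^*$. Each iterate $x$ of phase $j$, other than the last, satisfies $|x-z^{j+1}|>2r_{j+1}$. By (3.4),

$$|x-x^*|\ge\tfrac12|x-z^{j+1}|>0. \tag{3.7}$$

Assertion (iii) follows from Proposition 5.

Consider the horizontal phase that follows $N$ vertical steps. By (3.1), $h$ is multiplied by $\zeta$ at each step until it is set to one, and one more step ends the phase. By Proposition 5 the phase has $N+O(1)$ steps. Horizontal and vertical steps therefore each have density $\frac12$, which proves (ii).

By (3.1) and (3.7), a horizontal step satisfies

$$|s|\le2|x-x^*|/h .$$

Discard the last $\lceil\sqrt N\rceil$ steps of the phase. The others have $h\ge\zeta^{1-\sqrt N}$, so their error ratios tend to one as $N\to\infty$. Their indices have density $\frac12$ and contain arbitrarily long consecutive strings. This proves (i).

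Finally, $g=0$ at the start of a horizontal step, and $g=-\Delta_j$ at the start of a vertical one. The choice of additive constants gives

$$f(x^+)-f(x)=\nabla f(x)^{\mathsf T}s+\tfrac12s^{\mathsf T}W_{\beta_{j+1}}s$$

throughout phase $j$. For a vertical step the two terms are $-\mu_j\Delta_j$ and $0$. For a horizontal step they are $-h|s|^2$ and $\frac12|s|^2$, with $h\ge1$. This proves (iv). □

For example, when $I\in\mathcal B$ we may take $\mathsf m$ to be Lebesgue measure on $\mathcal K$ plus planar Lebesgue measure on the slice $B^0=I$. A single problem then works both for almost every $(x^0,B^0)$ and for almost every $x^0$ with the standard initial matrix.

The failure of every multistep rate can also occur with any indefinite Hessian, in any dimension.

**Corollary 3.2.** *Let the symmetric $n\times n$ matrix $W$ have a negative eigenvalue and be positive definite on a subspace $T\neq\{0\}$. There is a $C^\infty$ problem with a strong solution having tangent space $T$ and Lagrangian Hessian $W$, and a run of Powell's method that converges to this solution and satisfies (i).*

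**Proof:** Choose $b_1\in T$ with $b_1^{\mathsf T}Wb_1=1$. Choose $w$ in the $W$-conjugate complement of $T$ with $w^{\mathsf T}Ww=-1$, and put $b_2=\beta^*(b_1+w)$. Complete $b_1,b_2$ to a basis by vectors $W$-conjugate to both, of which $\dim T-1$ lie in $T$. In the resulting coordinates $(u,v,\xi)$ we have $W=W_{\beta^*}\oplus W'$.

Let $\mathcal I$ index the added basis vectors that are not in $T$. Add $\frac12\xi^{\mathsf T}W'\xi-\sum_{i\in\mathcal I}\xi_i$ to the objective of Theorem 3.1, and impose $\xi_i\le0$ for $i\in\mathcal I$. If $\xi^0=0$ and $B^0$ is block diagonal, then $\xi$ remains zero and the planar run is reproduced. The method is invariant under linear changes of variables. So is the property $|s^k|/|x^k-x^*|\to0$ along a set of indices, from which (i) was derived. □

## 4. Concluding Remarks

1. The stalling in Theorem 3.1 is not a Maratos effect. By (iv), the $\ell_1$ penalty function eventually accepts every full step, for any Armijo constant up to $\frac12$.

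2. The smooth merit function of [BogTK93] also decreases at every late step. Its slack variable is zero after a full regular step, so at our iterates it reduces to $f+\bar\lambda g+g^2/d$, where $\bar\lambda=-\partial_vf>0$ and $d>0$ is fixed. For large $k$ this is at most $f(x^{k+1})$ at $x^{k+1}$. At $x^k$ it equals $f(x^k)$ before a horizontal step, and $f(x^{k+1})+\Delta_j^2/d$ before a vertical one. The same argument applies to the approximate merit function of that paper, in which $\bar\lambda$ is frozen at $x^k$.

3. Uniform positive definiteness, tangential convergence and q-superlinear convergence all fail on the runs of Theorem 3.1. None of them can therefore be deduced for (1.3) from smoothness and convergence to a strong solution, even after a null set of initial data is excluded. These are statements about matrices, directions and error ratios, and they do not conflict with r-superlinear convergence.

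4. By Theorem 2.1, a full-step method of the form considered here must give up one of **A1**–**A3** if all its convergent runs are to be q-superlinear at strong solutions. Updates that allow indefinite matrices give up **A1**. The augmented Lagrangian updates of [Tap88] and [ByrTZ92] give up **A2**.

5. The two theorems are robust in different senses. Theorem 2.1 holds on an open set of problems, but makes no claim about the measure of the bad starting points. Theorem 3.1 holds for almost all initial data, but uses a specially constructed nonanalytic problem with a one-dimensional tangent space. We do not know whether Powell's method is q-superlinear from almost every nearby start for analytic problems, or for tangent spaces of dimension at least two.
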